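# A critical ellipticity ratio for drift estimation in inhomogeneous stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N$ independent paths of a scalar diffusion with drift $b(t,x)$ and diffusion coefficient $\sigma(t,x)$ are observed continuously on $[0,T]$. For a fixed smooth $\sigma$, Comte and Genon-Catalot obtained the rate $N^{-2\bar\beta/(2\bar\beta+2)}$ for estimating $b$ on a compact rectangle away from time $0$. We ask whether this rate can be attained uniformly over all continuous $\sigma$ with $0<\sigma_0\le\sigma\le\sigma_1$. For the unweighted $\mathbb L^2$-risk and uniformly bounded drifts in an anisotropic Sobolev class of integer orders, we prove that this is possible if and only if $\sigma_1<3\sigma_0$, whatever the smoothness. If $\sigma_1>3\sigma_0$, every estimator loses a power of $N$ in the worst case, even when $\sigma$ is known. As $\sigma_1/\sigma_0$ grows, the best exponent of $1/N$ is of order $\sigma_0/\sigma_1$. The threshold comes from a sharp estimate for the density $p$ of the process: for $q>0$, the integral of $p^{-q}$ over the rectangle is bounded uniformly in $\sigma$ exactly when $q<2\sigma_0/(\sigma_1-\sigma_0)$.

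*Keywords:* Diffusion process, Ellipticity ratio, Minimax lower bound, Nonparametric estimation, Time-dependent coefficients.
*2020 MSC:* Primary 62G05, Secondary 62M05, 35K10

## 1. Introduction

Nonparametric drift estimation from independent copies of a diffusion has been developed mainly for coefficients that do not depend on time (see *e.g.* Comte and Genon-Catalot [6], Denis *et al.* [9] and, for censored paths, Huang [19]). Drifts depending on both time and space are treated with kernels by Della Maestra and Hoffmann [8], within interacting particle systems, and by projection in Comte and Genon-Catalot [7]. The last paper is our starting point. Its model is

$$dX_i(t)=b(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\qquad i\in\{1,\dots,N\},\tag{1}$$

with independent Brownian motions $W_i$ and $0<\sigma_0\le\sigma\le\sigma_1$. It obtains the optimal rate

$$r_N=N^{-2\bar\beta/(2\bar\beta+2)}$$

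on a compact rectangle $\mathbf I=[\epsilon,T]\times A$, $\epsilon>0$. Here $\bar\beta$ is the harmonic mean of the regularities of $b$ in $t$ and $x$.

The estimator of [7] does not use $\sigma$. Its variance bound and its penalty involve only $\sigma_1$, and the lower bound involves only $\sigma_0$. One may therefore expect the rate to depend on $\sigma$ through these two numbers alone. However, the upper bound of [7] is in empirical norm and the lower bound is in $\mathbb L^2(\mathbf I)$. They are linked by pointwise bounds on the density $p(t,\cdot)$ of $X_i(t)$, and these depend on the smoothness of $\sigma$. We determine exactly when this dependence can be removed. Set

$$K=\sigma_1/\sigma_0 .$$

Our contribution has three parts, all for uniformly bounded drifts. First, for $q>0$, we prove that $\int_{\mathbf I}p^{-q}$ is bounded uniformly in $\sigma$ if and only if $q<2/(K-1)$. Second, we deduce that the $\mathbb L^2(\mathbf I)$-rate $r_N$ is attainable uniformly in $\sigma$ if and only if $K<3$, and that a power of $N$ is lost when $K>3$. Third, we show that the best exponent is of order $1/K$ for large $K$. There is no such threshold when $\sigma$ depends on only one of its two variables.

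In regression, the role of the integral of the inverse design density is classical (Efromovich [12], Antoniadis *et al.* [1]). Here the design is generated by the equation, and the difficulty is to find how uneven it can be. Rough time-dependent coefficients are known to cause pathologies in one space dimension. Fabes and Kenig [14] construct singular transition probabilities. Krylov [22] and, recently, Dong and Li [10] give counterexamples to Sobolev estimates for $u_t-au_{xx}$. Armstrong and Zeitouni [2] study anomalous concentration of controlled martingales. These works concern concentration of mass or large derivatives, whereas we need to control small values of $p$. We know of no earlier determination of the sharp negative exponent or of the statistical threshold.

The exponent $2/(K-1)$ has a counterpart in Astala's theorem on planar quasiconformal maps [3], and our proofs borrow several ideas from analysis. The bound on $p$ uses the map behind the parabolic maximum principle of Krylov [20] and Tso [26]. It is applied at all levels and then integrated, in the spirit of Šverák [25] and Faraco and Zhong [16] for Hessians. The main example adapts the staircase laminates of Faraco [15] and Astala *et al.* [4], and turns them into diffusions through Dupire's formula [11].

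Section 2 describes the parameter sets. Section 3 states the density estimate (Theorem 1), and Section 4 defines an estimator that can exploit it. The rates are in Section 5 (Theorems 2 and 3), and the examples behind the lower bounds are in Section 6. Section 7 discusses what remains open. Proofs are gathered in Section 8, and the classical results they use are stated in Section 9.

## 2. Assumptions

Fix $0<\epsilon<T$, a compact interval $A$ of positive length, and $\mathbf I=[\epsilon,T]\times A$. Fix also $0<\sigma_0<\sigma_1$, positive numbers $B,L_1,L_2$ and integers $\beta_1,\beta_2\ge1$. Set $2/\bar\beta=1/\beta_1+1/\beta_2$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbf I,dt\,dx)$ and $|E|$ for the area of $E$. Rectangles have sides parallel to the axes.

- **[A1]** The function $\sigma$ is continuous on $\mathbb R^+\times\mathbb R$, and $\sigma_0\le\sigma\le\sigma_1$.
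- **[A2]** The function $b$ is continuous on $\mathbb R^+\times\mathbb R$, and $|b|\le B$.
- **[A3]** The weak derivatives of $b$ on $\mathbf I$ satisfy $\|\partial_t^{\beta_1}b\|\le L_1$ and $\|\partial_x^{\beta_2}b\|\le L_2$.

Let $\Sigma$ be the set defined by [A1]. Let $\Sigma^\infty\subset\Sigma$ consist of the $C^\infty$ functions whose derivatives are all bounded, with no common bound imposed. Let $\mathcal B$ be the set defined by [A2]–[A3]. It is the Sobolev class of [7, Theorem 3] with a uniform bound added.

For every Borel $\sigma$ with values in $[\sigma_0,\sigma_1]$ and every bounded Borel $b$, one path $X$ of (1) has a uniquely defined law $\mathbb P_{b,\sigma}$. Its occupation measure

$$\mu_{b,\sigma}(E)=\mathbb E_{b,\sigma}\int_0^T\mathbf 1_E(t,X(t))\,dt$$

has a density $p_{b,\sigma}$ (see Section 9.1). We study

$$\mathcal R_N(\sigma)=\inf_{\widehat b}\sup_{b\in\mathcal B}\mathbb E_{b,\sigma}\|\widehat b-b\|^2,\qquad \underline{\mathcal R}_N=\sup_{\sigma\in\Sigma^\infty}\mathcal R_N(\sigma),\qquad \overline{\mathcal R}_N=\inf_{\widehat b}\sup_{\sigma\in\Sigma}\sup_{b\in\mathcal B}\mathbb E_{b,\sigma}\|\widehat b-b\|^2,$$

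where the infima are over all estimators based on the $N$ paths. In $\underline{\mathcal R}_N$ the coefficient $\sigma$ is smooth and known, and in $\overline{\mathcal R}_N$ it is continuous and unknown. Hence $\underline{\mathcal R}_N\le\overline{\mathcal R}_N$. Our lower bounds on $\underline{\mathcal R}_N$ use only drifts in $C_c^\infty$, so they hold within the assumptions of [7].

Positive constants $c,C$ may depend on $x_0$, on the fixed quantities above and on the exponents under discussion. They never depend on $b$, $\sigma$ or $N$.

## 3. Negative moments of the occupation density

**Theorem 1.** *Let $q>0$ and $q_K=2/(K-1)$.*

*(i) If $q<q_K$, then $\int_{\mathbf I}p_{b,\sigma}^{-q}\le C$ for all $(b,\sigma)$ satisfying [A1]–[A2].*

*(ii) If $q\ge q_K$, then $\sup_{\sigma\in\Sigma^\infty}\int_{\mathbf I}p_{0,\sigma}^{-q}=+\infty$.*

The exponent that matters for the $\mathbb L^2$-risk is $q=1$, and $1<q_K$ means $K<3$.

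## 4. Definition of the estimator

Since $p_{b,\sigma}$ has no uniform positive lower bound, we cannot rely on a well-conditioned Gram matrix. We instead normalize small cells by their own occupation times before fitting a polynomial.

Divide $\mathbf I$ into $m_1\times m_2$ equal rectangles $R$. Divide each $R$ into $J\times J$ equal cells $S$, where $J=4(\beta_1^2+\beta_2^2)$. Set

$$V_S=\sum_{i=1}^N\int_0^T\mathbf 1_S(t,X_i(t))\,dt,\qquad Y_S=\sum_{i=1}^N\int_0^T\mathbf 1_S(t,X_i(t))\,dX_i(t),$$

$$\nu_S(h)=\frac1{V_S}\sum_{i=1}^N\int_0^T(h\mathbf 1_S)(t,X_i(t))\,dt .$$

By Tanaka's formula and the downcrossing representation of local time, $Y_S$ can be computed from the paths alone. Let $\mathcal P$ be the space of polynomials of degree less than $\beta_1$ in $t$ and less than $\beta_2$ in $x$. If $(\beta_1,\beta_2)\ne(1,1)$, define

$$\widehat P_R=\arg\min_{P\in\mathcal P}\sum_{S\subset R}\big(Y_S/V_S-\nu_S(P)\big)^2 .$$

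The case $(\beta_1,\beta_2)=(1,1)$ is critical for the Sobolev embedding, and there we use a smooth weight in time. Fix an integer $n\ge2$. Let $w(t)=(4\tau(1-\tau))^n$, where $\tau$ is the time variable of $R$ rescaled to $[0,1]$. Define $V_R^w,Y_R^w$ as above with $w\mathbf 1_R$ in place of $\mathbf 1_S$, and put $\widehat P_R=Y^w_R/V_R^w$.

In both cases we set $\widehat P_R=0$ if a denominator vanishes. On $R$, the estimator $\widehat b_{\mathbf m}$ is $\widehat P_R$ truncated to $[-B,B]$.

**Proposition 1.** *Assume [A1]–[A3]. If $(\beta_1,\beta_2)=(1,1)$, assume also that $m_1=m_2\ge N^{1/(n+1)}$. Then, with $C$ independent of $(m_1,m_2)$,*

$$\mathbb E_{b,\sigma}\|\widehat b_{\mathbf m}-b\|^2\le C\Big(m_1^{-2\beta_1}+m_2^{-2\beta_2}+\frac1N\sum_S\frac{|S|}{\mu_{b,\sigma}(S)}\Big).\tag{2}$$

## 5. Optimal rate and the critical ratio

### 5.1. Upper bound

**Theorem 2.** *Let $d\ge2$ be a real number with $d>K-1$. Choose $m_i=\lceil N^{\bar\beta/(\beta_i(2\bar\beta+d))}\rceil$ and $n\ge d+1$. Then*

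$$\overline{\mathcal R}_N\le\sup_{\sigma\in\Sigma}\sup_{b\in\mathcal B}\mathbb E_{b,\sigma}\|\widehat b_{\mathbf m}-b\|^2\le CN^{-2\bar\beta/(2\bar\beta+d)} .$$

*In particular, $\overline{\mathcal R}_N\le Cr_N$ if $K<3$.*

### 5.2. Lower bound

Inverse occupation masses, which appear in (2), also limit every other estimator.

**Proposition 2.** *There are $c,\gamma,N_0>0$ with the following property. Let $N\ge N_0$ and let $\sigma$ be Borel with values in $[\sigma_0,\sigma_1]$. Let $(E_j)$ be a nonempty family of rectangles in $\mathbf I$ with disjoint interiors and sides at least $N^{-\gamma}$. Suppose that each $\bar p_j=\mu_{0,\sigma}(E_j)/|E_j|$ lies in $[N^{-\gamma},N^\gamma]$. Then*

$$\mathcal R_N(\sigma)\ge c\,\Gamma^{2\bar\beta/(2\bar\beta+2)}\,r_N,\qquad \Gamma=\sum_j|E_j|/\bar p_j .$$

**Theorem 3.** *The following statements hold, the inequalities being for all large $N$.*

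*(i) For every $K>1$, $\underline{\mathcal R}_N\ge cr_N$.*

*(ii) If $K=3$, then $\underline{\mathcal R}_N/r_N\to+\infty$.*

*(iii) If $K>3$, there is $\gamma_0>0$ such that $\underline{\mathcal R}_N\ge cN^{\gamma_0}r_N$. Moreover, there is a single Borel function $\sigma^*$, with values in $[\sigma_0,\sigma_1]$ and smooth outside a compact null set, such that $\mathcal R_N(\sigma^*)\ge cN^{\gamma_0}r_N$.*

*(iv) If $K\ge16$, then $\underline{\mathcal R}_N\ge cN^{-16\beta_*/K}$, where $\beta_*=\max(2\beta_1,\beta_2)$.*

Part (i) is essentially Theorem 3 of [7]. Theorems 2 and 3 together give our main conclusion.

**Corollary 1.** *For all integers $\beta_1,\beta_2\ge1$, each of the risks $\underline{\mathcal R}_N$ and $\overline{\mathcal R}_N$ is of order $r_N$ if and only if $\sigma_1<3\sigma_0$.*

For $K\ge16$, the best exponent of $1/N$ lies between $2\bar\beta/(2\bar\beta+K-1)$ and $16\beta_*/K$. Hence no polynomial rate is valid for all ellipticity ratios.

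## 6. Examples of unfavourable diffusion coefficients

A *box of width $\rho$* is a translate of $[0,\rho^2]\times[0,\rho]$. For $1/K<\lambda<1$, set

$$\omega(\lambda)=\frac{K\lambda-1}{\lambda(K-\lambda)}\in(0,1).$$

The first example is a cascade. At each stage, an oscillation of $\sigma$ in time is followed by a finer oscillation in space. Together they multiply the density by $\lambda$ on a fraction close to $\omega(\lambda)$ of the previous region.

**Proposition 3.** *There are $p_*>0$ and a box $G_0$ of width $\rho_0$, interior to $\mathbf I$, with the following property. For every $\lambda\in(1/K,1)$ and $0<\eta<\omega(\lambda)$, there are $\omega\in[\omega(\lambda)-\eta,\omega(\lambda)]$, $r\in(0,1)$, coefficients $\sigma^{(k)}\in\Sigma^\infty$ and sets $G_0\supset G_1\supset\cdots$ such that, with $p_k=p_{0,\sigma^{(k)}}$:*

*(a) $G_k$ is a finite union of disjoint boxes of width $\rho_0r^k$, and $|G_k|=\omega^k|G_0|$;*

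*(b) on $G_k$, we have $p_k=p_*\lambda^k$, and $p_l\le Kp_*\lambda^k$ for all $l\ge k$;*

*(c) for $l\ge k$, we have $\sigma^{(l)}=\sigma^{(k)}$ and $p_l=p_k$ outside $G_k$, and $p_l,p_k$ have the same integral over each box of $G_k$.*

Thus $\int_{G_k}1/p_k$ is proportional to $(\omega/\lambda)^k$. The number $3$ arises from the elementary equivalence

$$\omega(\lambda)>\lambda\iff K>1+\lambda+\lambda^{-1}.\tag{3}$$

The second example keeps the paths away from one point. It uses high volatility inside a shrinking parabola and low volatility outside. Self-similar controls of this type are familiar for controlled martingales (compare [2]).

**Proposition 4.** *Let $K\ge16$. For every small $\rho>0$, there are $\sigma\in\Sigma^\infty$ and a box $E\subset\mathbf I$ of width $\rho$ such that $\mu_{0,\sigma}(E)\le C\rho^{2+K/8}$, with $C$ independent of $\rho$.*

## 7. Concluding remarks

The threshold is due to the joint dependence of $\sigma$ on time and space. If $\sigma=\sigma(t)$, then $p_{0,\sigma}$ is Gaussian. If $\sigma=\sigma(x)$, then $1/\sigma^2$ solves the forward equation, and the bounds of Escauriaza [13] give $p_{0,\sigma}\ge c$ on $\mathbf I$. In both cases, Step 4 of the proof of Theorem 1 and Proposition 1 give the rate $r_N$ uniformly, for every $K$.

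Our results do not contradict [7], where $\sigma$ is smooth and fixed. They concern the unweighted loss used in the lower bound of that paper. We make no claim about the empirical loss, which discounts rarely visited regions. The exact order of the risk for $K\ge3$ remains open. Our estimator also requires $B$ and the smoothness indices, and adaptation uniformly over $\Sigma$ is not addressed.

## 8. Proofs

**Proof of Theorem 1(i).** In Steps 1–3, we take $b=0$ and $\sigma\in\Sigma^\infty$, and $p(t,\cdot)$ is the density of $X(t)$ for all $t>0$. Distances in $\mathbb R^2$ are in the maximum norm. Set

$$u(t,x)=\mathbb E(x-X(t))_+,\qquad \bar a=\sigma_0\sigma_1/2 .$$

The function $u$ is smooth for $t>0$, with $u_{xx}=p>0$ and $u_t=\sigma^2p/2$. Hence $f=u_t/\bar a$ and $g=u_{xx}$ satisfy $1/K\le f/g\le K$. Put $m=\min(f,g)\le p$.

For a smooth function $w$, define

$$\Phi_w=(w_x,\;xw_x-w),\qquad\text{so that}\qquad\det(\partial_t\Phi_w,\partial_x\Phi_w)=w_tw_{xx}.\tag{4}$$

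The equality $\Phi_w(t,x)=(\xi,\eta)$ means that $y\mapsto\xi y-\eta$ is the tangent to $w(t,\cdot)$ at $x$.

*Step 1: uniform separation.* We begin with a tube estimate. Let $\psi$ be piecewise linear on $[0,T']$, with $\psi(0)=x_0$ and $|\psi'|\le D$. Then, for $r>0$,

$$\mathbb P\Big(\sup_{t\le T'}|X(t)-\psi(t)|<r\Big)\ge e^{-D^2T'/\sigma_0^2}\;\mathbb P\Big(\sup_{t\le\sigma_1^2T'}|W(t)|<r\Big)^2>0 .\tag{5}$$

Indeed, let $Z$ be the stochastic exponential of $\int\psi'\sigma^{-1}dW$ at time $T'$. Under $Z\cdot\mathbb P$, the process $X-\psi$ is a martingale with bracket at most $\sigma_1^2t$. A time change, the Cauchy–Schwarz inequality and $\mathbb EZ^2\le e^{D^2T'/\sigma_0^2}$ give (5).

For $z=(t,x)$, let $\ell_z$ be the tangent to $u(t,\cdot)$ at $x$. For $z'=(t',x')$, put $\Delta(z,z')=u(z')-\ell_z(x')$. Let $Q'\subset(0,\infty)\times\mathbb R$ be a compact rectangle and let $r>0$. We claim that

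$$z,z'\in Q',\quad t\le t',\quad|z-z'|\ge r\quad\Longrightarrow\quad\Delta(z,z')\ge c(Q',r)>0,\tag{6}$$

with a constant independent of $\sigma$. Write

$$\Delta(z,z')=[u(t',x')-u(t,x')]+[u(t,x')-\ell_z(x')].$$

Both terms are nonnegative. If $|x-x'|\ge r$, the second equals

$$\mathbb E\big[|x'-X(t)|\,\mathbf 1\{X(t)\text{ lies between }x\text{ and }x'\}\big]\ge\tfrac r4\,\mathbb P\big(|X(t)-\tfrac{x+x'}2|<\tfrac r4\big).$$

If $t'-t\ge r$, add $\mathbb E[\mathbf 1_{\{X(t)\le x'\}}(X(t')-X(t))]=0$ to the first term. This shows that it is at least

$$\mathbb E\big[\mathbf 1_{\{X(t)\le x'\}}(X(t')-x')_+\big]\ge\mathbb P\big(X(t)\le x',\ X(t')\ge x'+1\big).$$

In both cases (5) applies with slopes bounded in terms of $Q'$, $x_0$ and $r$. This proves (6).

Since $\Delta(z,z')=\ell_{z'}(x')-\ell_z(x')\le(1+|x'|)\,|\Phi_u(z)-\Phi_u(z')|$, we also obtain

$$z,z'\in Q',\quad|z-z'|\ge r\quad\Longrightarrow\quad|\Phi_u(z)-\Phi_u(z')|\ge c'(Q',r)>0 .\tag{7}$$

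In particular, $\Phi_u$ is injective.

*Step 2: contact points.* Let $Q$ be a compact rectangle interior to $Q'$, and let $v(t,x)=\bar at+x^2/2$. We show that there are $\rho,s_0>0$, independent of $\sigma$, with the following properties. If $\operatorname{dist}(y,\Phi_u(Q))\le\rho$, $0\le s\le s_0$ and $w=u-sv$, then

- (α) $y\notin\Phi_w(\partial Q')$ and $\deg(\Phi_w,\operatorname{int}Q',y)=1$;
- (β) $y=\Phi_w(z)$ for some $z\in Q'$ with $m(z)\ge s$.

Choose $z_1=(t_1,x_1)\in Q$ with $|y-\Phi_u(z_1)|\le\rho$. By (7), the distance from $\Phi_u(z_1)$ to $\Phi_u(\partial Q')$ is bounded below independently of $\sigma$ and $z_1$. Also $\Phi_w=\Phi_u-s\Phi_v$. So for small $\rho$ and $s_0$, the linear homotopy from $\Phi_u-\Phi_u(z_1)$ to $\Phi_w-y$ does not vanish on $\partial Q'$. As $\Phi_u$ is injective with positive Jacobian, (α) follows.

For (β), fix $0<r<\operatorname{dist}(Q,\partial Q')$ and let $c_1=c(Q',r)$. Choose $r'\in(0,r]$ with $\sigma_1\sqrt{r'}\le c_1/2$, and consider

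$$U=[t_1-r',t_1+r]\times[x_1-r,x_1+r]\subset Q'.$$

We have $|u(t,x)-u(t_1,x)|\le\sigma_1|t-t_1|^{1/2}$. With (6), this gives $\Delta(z_1,\cdot)\ge c_1/2$ on the three sides $t=t_1+r$ and $x=x_1\pm r$ of $U$. At $z_2=(t_1-r',x_1)$, we have

$$\Delta(z_1,z_2)=-\Delta(z_2,z_1)\le-c(Q',r').$$

Write $y=(\xi,\eta)$ and $H(t,x)=w(t,x)-\xi x+\eta$. On $U$, the function $H$ differs from $\Delta(z_1,\cdot)$ by at most $C(\rho+s_0)$. After reducing $\rho$ and $s_0$, it is positive on the three sides and negative at $z_2$.

Let $t^*$ be the last time in $[t_1-r',t_1+r]$ at which $\min_{|x-x_1|\le r}H(t,x)\le0$. Then $t^*<t_1+r$, and the minimum at time $t^*$ equals $0$. It is attained at an interior point $x^*$. At $(t^*,x^*)$ we have

$$H=H_x=0,\qquad H_{xx}\ge0,\qquad H_t\ge0 .$$

These relations say that $\Phi_w=y$, $g\ge s$ and $f\ge s$. This proves (β).

*Step 3: integration over the levels.* Let $\chi(y)=(1-\operatorname{dist}(y,\Phi_u(Q))/\rho)_+$. By (4), the Jacobian of $\Phi_w$ is $\bar a(f-s)(g-s)$, which is nonnegative on $\{m\ge s\}$. The degree formula with (α), and the area formula with (β), give

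$$\bar a\int_{Q'}\chi(\Phi_w)(f-s)(g-s)=\int_{\mathbb R^2}\chi\le\bar a\int_{Q'\cap\{m\ge s\}}\chi(\Phi_w)(f-s)(g-s).$$

So the integral over $Q'\cap\{m<s\}$ is nonpositive. On this set, $\max(f,g)\le Km$ implies $(f-s)(g-s)\ge(s-m)(s-Km)$. Therefore

$$\int_{Q'}\chi(\Phi_w)\,(s-m)_+(s-Km)\le0 .$$

Let $\zeta=\chi(\Phi_u)$. This function does not depend on $s$, takes values in $[0,1]$ and equals $1$ on $Q$. We have $|\chi(\Phi_w)-\zeta|\le Cs$ on $Q'$, and $|(s-m)_+(s-Km)|\le Ks^2\mathbf 1_{\{m<s\}}$. Thus

$$\int_{Q'}\zeta\,(s-m)_+(s-Km)\le Cs^3\,|Q'\cap\{m<s\}|,\qquad0<s\le s_0 .\tag{8}$$

A direct computation gives

$$\int_0^\infty(s-m)_+(s-Km)\,s^{-q-3}ds=c_q\,m^{-q},\qquad c_q=\frac{2-(K-1)q}{q(q+1)(q+2)} .$$

The constant $c_q$ is positive precisely when $q<q_K$. The range $s>s_0$ contributes at most $s_0^{-q}/q$ to this integral.

Multiply (8) by $s^{-q-3}$ and integrate over $(0,s_0)$. Fubini's theorem applies because $m$ has a positive minimum on $Q'$ for the given $\sigma$. We get

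$$c_q\int_Qm^{-q}\le C+C\int_0^{s_0}s^{-q}\,|Q'\cap\{m<s\}|\,ds .$$

Set $q'=(q-1/2)_+$. Markov's inequality gives $|Q'\cap\{m<s\}|\le s^{q'}\int_{Q'}m^{-q'}$, and hence

$$\int_Qm^{-q}\le C\Big(1+\int_{Q'}m^{-q'}\Big).$$

Start from $Q=\mathbf I$ and iterate on increasing rectangles. The exponent reaches $0$ after finitely many steps. This yields $\int_{\mathbf I}p^{-q}\le\int_{\mathbf I}m^{-q}\le C$, uniformly over $\Sigma^\infty$.

*Step 4: general coefficients.* Let $\sigma\in\Sigma$. Mollification gives elements of $\Sigma^\infty$ converging to $\sigma$ locally uniformly, and their occupation measures converge weakly. For any partition of $\mathbf I$ into rectangles $S$, Jensen's inequality and passage to the limit give

$$\sum_S|S|\,\big(\mu_{0,\sigma}(S)/|S|\big)^{-q}\le C .$$

Dyadic refinement and Fatou's lemma then yield $\int_{\mathbf I}p_{0,\sigma}^{-q}\le C$.

Now let $b$ satisfy [A2], and let $Z=d\mathbb P_{0,\sigma}/d\mathbb P_{b,\sigma}$ on $[0,T]$. By Girsanov's theorem, each moment of $Z$ is bounded in terms of $B,T,\sigma_0$. The ratio $\varrho=p_{0,\sigma}/p_{b,\sigma}$ is the conditional expectation of $Z$ given $(t,X(t))$ under $T^{-1}dt\otimes\mathbb P_{b,\sigma}$. Thus, for every $k>0$,

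$$\int\varrho^kp_{0,\sigma}\le T\,\mathbb E_{b,\sigma}Z^{k+1}\le C_k.$$

Hölder's inequality gives, for $l>1$,

$$\int_{\mathbf I}p_{b,\sigma}^{-q}\le\Big(\int_{\mathbf I}p_{0,\sigma}^{-(lq+1)/(l-1)}\Big)^{1-1/l}\Big(\int\varrho^{lq}p_{0,\sigma}\Big)^{1/l}.$$

It remains to choose $l$ so large that $(lq+1)/(l-1)<q_K$. □

**Proof of Theorem 1(ii).** By Hölder's inequality it suffices to treat $q=q_K$. We use Proposition 3, whose proof below is independent. Summing over the sets $G_j\setminus G_{j+1}$ gives

$$\int_{\mathbf I}p_k^{-q}\ge c\,(1-\omega)\sum_{j<k}(\omega\lambda^{-q})^j,\qquad c=|G_0|(Kp_*)^{-q}.$$

The constant $c$ does not depend on $\lambda,\eta,k$. Letting $\eta\to0$, the supremum over $\Sigma^\infty$ obeys this bound with $\omega=\omega(\lambda)$.

The rational function $\omega(\cdot)$ satisfies $\omega(1)=1$ and $\omega'(1)=q_K$. Fix $\tau>0$ and take $\lambda=e^{-\tau/k}$. As $k\to\infty$,

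$$1-\omega(\lambda)=q_K\tau/k+O(k^{-2}),\qquad\omega(\lambda)\lambda^{-q_K}=1+O(k^{-2}).$$

The supremum is therefore at least $cq_K\tau$, and $\tau$ is arbitrary. □

**Proof of Proposition 1.** Write $\mu=\mu_{b,\sigma}$.

• *The case $(\beta_1,\beta_2)\ne(1,1)$.* Rescaling (12) of Section 9.3 gives polynomials $P_R\in\mathcal P$ such that $e_R=\sup_R|b-P_R|$ satisfies

$$\sum_R|R|e_R^2\le C(m_1^{-2\beta_1}+m_2^{-2\beta_2}).\tag{9}$$

By Markov's inequality for polynomials and the choice of $J$, the oscillation of any $P\in\mathcal P$ on a cell $S\subset R$ is at most $\frac12\sup_R|P|$. When all $V_S$ are positive, each $\nu_S$ is a probability measure on $S$. It follows that

$$\sup_R|P|\le2\max_{S\subset R}|\nu_S(P)| .$$

In particular, $\widehat P_R$ is unique.

We have $Y_S=V_S\nu_S(b)+M_S$, where $M_S$ is a centred stochastic integral with $\mathbb EM_S^2\le\sigma_1^2N\mu(S)$. The vector $(\nu_S(\widehat P_R-P_R))_S$ is an orthogonal projection of $(Y_S/V_S-\nu_S(P_R))_S$. Hence

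$$\sup_R|\widehat P_R-P_R|^2\le8J^2e_R^2+8\sum_{S\subset R}M_S^2/V_S^2 .$$

Let $\Omega_R$ be the event that $V_S\ge N\mu(S)/2$ for all $S\subset R$. Since $\mathbb EV_S=N\mu(S)$ and $\operatorname{Var}V_S\le NT\mu(S)$, Chebyshev's inequality gives $\mathbb P(\Omega_R^c)\le\sum_{S\subset R}4T/(N\mu(S))$. Truncation does not increase the error and bounds it by $2B$. Therefore

$$\mathbb E\sup_R|\widehat b_{\mathbf m}-b|^2\le Ce_R^2+C\sum_{S\subset R}\frac1{N\mu(S)} .$$

Multiply by $|R|=J^2|S|$, sum over $R$ and use (9) to obtain (2).

• *The case $(\beta_1,\beta_2)=(1,1)$.* Let $h=1/m_1$ and $\mu_w=\int_Rw\,d\mu$. We have $\mu_w\ge c\mu(S)$ for a central cell $S$ of $R$. So it suffices to prove

$$\mathbb E\int_R(\widehat b_{\mathbf m}-b)^2\le C|R|\Big(\int_R|\nabla b|^2+\frac1{N\mu_w}\Big).\tag{10}$$

Truncation gives this when $N\mu_w<1$. We may thus assume that $\mu_w\ge1/N\ge h^{n+1}$.

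Let $p=p_{b,\sigma}$, and define $\Lambda(x)=\int w\sigma^2p\,dt$ on the space interval of $R$. Itô's formula for $w(t)\varphi(X(t))$, with $\varphi$ a test function, gives in the sense of distributions

$$\Lambda''=2\Big(\int wbp\,dt\Big)'-2\int w'p\,dt .$$

Distinguishing $w\ge h^n$ from $w<h^n$, we find $|w'|\le Ch^{-1}w^{1-1/n}\le C(h^{-2}w+h^{n-2})$. Also $\mu(R)\le Ch$. So $\Lambda$ differs from an affine function by at most

$$2B\mu_w+Ch\int_R|w'|\,d\mu\le C(\mu_w/h+h^n)\le C\mu_w/h .$$

The function $\Lambda$ is nonnegative with mean at most $C\mu_w/h$. On an interval, the supremum of the absolute value of an affine function is at most a constant times its mean absolute value. Hence $\Lambda\le C\mu_w/h$ almost everywhere.

It follows that the space marginal of the probability measure $\nu=w\mathbf 1_R\,\mu/\mu_w$ has density at most $C/h$. After rescaling $R$ to the unit square, $\nu$ gives mass at most $Cr$ to every disc of radius $r$. If $b_R$ is the mean of $b$ on $R$, inequality (13) of Section 9.3 yields

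$$\int(b-b_R)^2d\nu\le C\int_R|\nabla b|^2.$$

On the event $\Omega=\{V_R^w\ge N\mu_w/2\}$, apply Jensen's inequality to the drift part of $Y_R^w/V_R^w-b_R$ and Itô's isometry to its martingale part. Since $w\le1$,

$$\mathbb E\big[(\widehat P_R-b_R)^2\mathbf 1_\Omega\big]\le4\int(b-b_R)^2d\nu+\frac{8\sigma_1^2}{N\mu_w}.$$

Finally, $\mathbb P(\Omega^c)\le4T/(N\mu_w)$. Truncation and Poincaré's inequality for $b-b_R$ complete the proof of (10). □

**Proof of Theorem 2.** Set $q=2/d$, so that $q\le1$ and $q<q_K$. Subadditivity of $x\mapsto x^q$, Jensen's inequality and Theorem 1(i) give

$$\sum_S\frac{|S|}{\mu_{b,\sigma}(S)}\le\Big(\sum_S\Big(\frac{|S|}{\mu_{b,\sigma}(S)}\Big)^q\Big)^{1/q}\le\Big(\sum_S\frac1{|S|}\int_Sp_{b,\sigma}^{-q}\Big)^{1/q}\le C(m_1m_2)^{d/2}.$$

With the stated $m_i$, all three terms in (2) are $O(N^{-2\bar\beta/(2\bar\beta+d)})$. When $(\beta_1,\beta_2)=(1,1)$, the extra condition of Proposition 1 holds because $n+1\ge d+2$. □

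**Proof of Proposition 2.** Set

$$\rho=N^{-\gamma},\qquad\delta=(\Gamma/N)^{\bar\beta/(2\bar\beta+2)},\qquad h_i=\delta^{1/\beta_i}.$$

Then $N\delta^2h_1h_2=\Gamma$. The assumptions give $\rho^3\le\Gamma\le|\mathbf I|/\rho$ and $\mu_{0,\sigma}(E_j)\ge\rho^3$. We can therefore choose $\gamma$ small and $N_0$ large so that $\delta\le\rho^{\max(4,\beta_1,\beta_2)}$.

In particular $h_i\le\rho$. So $E_j$ contains $M_j$ cells of size $h_1\times h_2$ with disjoint interiors, where $|E_j|/4\le M_jh_1h_2\le|E_j|$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$, and let $\psi_S$ be its copy on the cell $S$ under translation and rescaling of the axes. For $\theta=(\theta_S)$ with entries in $\{0,1\}$ and a small constant $\kappa>0$, define

$$b_\theta=\sum_j\alpha_j\sum_{S\subset E_j}\theta_S\psi_S,\qquad\alpha_j^2=\frac{\kappa^2\delta^2}{\Gamma\bar p_j}.$$

By the definition of $\Gamma$,

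$$\kappa^2\delta^2/4\le\sum_j\alpha_j^2M_jh_1h_2\le\kappa^2\delta^2 .\tag{11}$$

• *The drifts belong to $\mathcal B$.* As $h_i^{2\beta_i}=\delta^2$, (11) bounds both squared seminorms in [A3] by $C\kappa^2$. Also $\|b_\theta\|_\infty^2\le\kappa^2\delta^2\rho^{-4}\le\kappa^2\rho^3$. So $b_\theta\in\mathcal B$ for small $\kappa$.

• *The drifts do not fill the rarely visited sets.* Write $\mathbb P_\theta=\mathbb P_{b_\theta,\sigma}$, so that $\mathbb P_0$ is the driftless law. By Girsanov's theorem, the Kullback–Leibler divergence is

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\frac12\int(b_\theta-b_{\theta'})^2\sigma^{-2}\,d\mu_{b_\theta,\sigma}.$$

We have $d\mathbb P_\theta\le2\,d\mathbb P_0+2(\sqrt{d\mathbb P_\theta}-\sqrt{d\mathbb P_0})^2$. The squared Hellinger distance is at most the divergence, and occupation times are at most $T$. For $\kappa\le\sigma_0/T$, we obtain

$$\mu_{b_\theta,\sigma}(E_j)\le2\mu_{0,\sigma}(E_j)+T^2\|b_\theta\|^2_\infty/\sigma_0^2\le3\bar p_j|E_j| .$$

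• *Neighbouring drifts are hard to distinguish.* Let $\theta^S$ be $\theta$ with the coordinate $S$ flipped. For small $\kappa$,

$$\sum_{S\subset E_j}\mathrm{KL}(\mathbb P_\theta^{\otimes N},\mathbb P_{\theta^S}^{\otimes N})\le\frac{3N\alpha_j^2\bar p_j|E_j|}{2\sigma_0^2}=\frac{3\kappa^2|E_j|}{2\sigma_0^2h_1h_2}\le\frac{6\kappa^2}{\sigma_0^2}M_j\le\frac{M_j}2 .$$

Let $\mathrm{TV}_{\theta,S}$ be the total variation distance between these two product laws. By Pinsker's and Jensen's inequalities, its average over $S\subset E_j$ is at most $1/2$.

We finish with Assouad's argument (see Tsybakov [27, Chapter 2]). For any estimator, the mean of its risks on $S$ under $\theta$ and $\theta^S$ is at least $\frac14\alpha_j^2\|\psi_S\|^2(1-\mathrm{TV}_{\theta,S})$. Sum over $S$, average over $\theta$ and use (11). This gives

$$\mathcal R_N(\sigma)\ge\frac{\kappa^2\delta^2}{32}\int\psi^2 ,$$

which is the required bound. □

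**Proof of Theorem 3.** (i) Apply Proposition 2 with a constant $\sigma$ and the single rectangle $\mathbf I$.

(ii) Fix $\sigma\in\Sigma^\infty$ and a grid on $\mathbf I$. Proposition 2 applies to this grid for all large $N$. As $p_{0,\sigma}$ is continuous and positive on $\mathbf I$, the quantity $\Gamma$ tends to $\int_{\mathbf I}1/p_{0,\sigma}$ when the grid is refined. Hence

$$\liminf_{N\to\infty}\underline{\mathcal R}_N/r_N\ge c\Big(\int_{\mathbf I}1/p_{0,\sigma}\Big)^{2\bar\beta/(2\bar\beta+2)}.$$

For $K=3$ we have $q_K=1$, so the right side is unbounded in $\sigma$ by Theorem 1(ii).

(iii) By (3), we can choose $\lambda$ and $\eta$ in Proposition 3 so that $\omega>\lambda$. Take $k=\lfloor\gamma'\log N\rfloor$. If $\gamma'>0$ is small enough, then for large $N$ the coefficient $\sigma^{(k)}$ and the boxes of $G_k$ satisfy the assumptions of Proposition 2. For them,

$$\Gamma=|G_0|p_*^{-1}(\omega/\lambda)^k\ge cN^{\gamma'\log(\omega/\lambda)} .$$

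This proves the first assertion.

The set $G_\infty=\bigcap_kG_k$ is compact and null. By Proposition 3(c), each point outside it has a neighbourhood on which $\sigma^{(k)}$ is eventually independent of $k$. Let $\sigma^*$ be the limit there, and set $\sigma^*=\sigma_0$ on $G_\infty$.

The laws $\mathbb P_{0,\sigma^{(k)}}$ are tight. Let $\mathbb P$ be a limit point. The $p_k$ are uniformly bounded on $\mathbf I$, so the occupation measure of $\mathbb P$ has a bounded density in the interior of $\mathbf I$. Thus $\mathbb P$-almost every path spends zero time in $G_\infty$. The functionals defining the martingale problem for $\sigma^*$ are therefore $\mathbb P$-almost surely continuous. Moreover,

$$\int|(\sigma^{(k)})^2-(\sigma^*)^2|\,p_k\le C|G_k|\to0.$$

So $\mathbb P$ solves this martingale problem, and $\mathbb P=\mathbb P_{0,\sigma^*}$ by uniqueness. By (c) again, $\mu_{0,\sigma^*}(E)=p_*\lambda^k|E|$ for each box $E$ of $G_k$. Proposition 2 thus gives the same bound for $\sigma^*$.

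(iv) Take $\sigma$ and $E$ from Proposition 4. Let $b_1=\kappa\rho^{\beta_*-3/2}\psi_E$, with $\psi_E$ as in the previous proof. Since $\beta_*=\max(2\beta_1,\beta_2)\ge2$, we have $b_1\in\mathcal B$ for small $\kappa$ and $\rho\le1$. Furthermore,

$$\|b_1\|^2=c\rho^{2\beta_*},\qquad\mathrm{KL}(\mathbb P_{0,\sigma}^{\otimes N},\mathbb P_{b_1,\sigma}^{\otimes N})\le CN\rho^{2\beta_*-1+K/8}.$$

Choose $\rho=N^{-1/(2\beta_*-1+K/8)}$, so that the divergence is bounded. The two-point bound [27, Theorem 2.2] gives $\mathcal R_N(\sigma)\ge c\rho^{2\beta_*}\ge cN^{-16\beta_*/K}$. □

**Proof of Proposition 3.** We construct the function $u$ first and recover $\sigma$ from it. Recall that $\bar a=\sigma_0\sigma_1/2$, and set

$$\mathcal D\varphi=(\varphi_t/\bar a,\ \varphi_{xx}),\qquad\mathcal C=\{(f,g)\in(0,\infty)^2:1/K<f/g<K\}.$$

*Step 1: one oscillation.* Let $y=\vartheta y^-+(1-\vartheta)y^+$, where $0<\vartheta<1$ and $y^\pm\in\mathbb R^2$ differ in only one coordinate. Let $E$ be a rectangle and $\eta'>0$. We claim that there is $\varphi\in C_c^\infty(\operatorname{int}E)$ such that $y+\mathcal D\varphi$ stays within $\eta'$ of the segment $[y^-,y^+]$, and equals $y^-$ on finitely many disjoint rectangles of total area at least $(\vartheta-\eta')|E|$.

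Let $d^\pm$ be the nonzero coordinate of $y^\pm-y$. Choose a smooth $1$-periodic function $\theta$ of mean zero, with values between $d^-$ and $d^+$, equal to $d^-$ on an interval of length close to $\vartheta$. There are periodic functions $\theta_1,\theta_2$ with $\theta_1'=\theta_2''=\theta$. Take $\chi\in C_c^\infty(\operatorname{int}E)$ with values in $[0,1]$, equal to $1$ on a rectangle of almost full area. Set

$$\varphi=\bar a\,\chi\,\theta_1(lt)/l\qquad\text{or}\qquad\varphi=\chi\,\theta_2(lx)/l^2,$$

according to whether the first or the second coordinate varies. Up to $O(1/l)$, that coordinate of $\mathcal D\varphi$ equals $\chi\,\theta(lt)$ or $\chi\,\theta(lx)$, and the other equals $0$. The error vanishes on the rectangle where $\chi=1$. The claim follows for large $l$.

*Step 2: the building block.* Take $\kappa\in(1/\lambda,K)$ and write

$$(1,1)=\vartheta_1(\lambda,1)+(1-\vartheta_1)(\kappa,1),\qquad\vartheta_1=\frac{\kappa-1}{\kappa-\lambda},$$

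$$(\lambda,1)=\vartheta_2(\lambda,\lambda)+(1-\vartheta_2)(\lambda,\kappa\lambda),\qquad\vartheta_2=\frac{\kappa\lambda-1}{\lambda(\kappa-1)} .$$

Both segments lie in the open convex set $\mathcal C\cap\{g<K\}$, and $\vartheta_1\vartheta_2\to\omega(\lambda)$ as $\kappa\uparrow K$.

Apply Step 1 to the first splitting on the unit square. Then apply it to the second splitting on each resulting rectangle. For $\kappa$ close to $K$ and $\eta'$ small, this gives $\varphi\in C_c^\infty((0,1)^2)$ with

$$(1,1)+\mathcal D\varphi\in\mathcal C\cap\{g<K\}\ \text{ everywhere},\qquad(1,1)+\mathcal D\varphi=(\lambda,\lambda)\ \text{ on }G,$$

where $G$ is a finite union of rectangles of area greater than $\omega(\lambda)-\eta$. By shrinking $G$, we may assume that it is a union of disjoint boxes of a common small width $r$, with area $\omega\in[\omega(\lambda)-\eta,\omega(\lambda)]$.

For a box $E$ of width $\rho$ with lower corner $(t_E,x_E)$, let

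$$\varphi_E(t,x)=\rho^2\varphi\big((t-t_E)/\rho^2,\ (x-x_E)/\rho\big).$$

This scaling preserves the values of $\mathcal D\varphi$.

*Step 3: initialization.* Let $\bar u(t,x)=\mathbb E(x-x_0-\sqrt{2\bar a}\,W(t))_+$. Then $\mathcal D\bar u=(\bar p,\bar p)$, where $\bar p$ is a Gaussian kernel. Fix $z_*=(t_*,x_*)$ interior to $\mathbf I$, put $p_*=\bar p(z_*)$, and define

$$P(t,x)=\bar u(z_*)+\bar u_x(z_*)(x-x_*)+p_*\big(\bar a(t-t_*)+(x-x_*)^2/2\big).$$

On the set $\{|t-t_*|\le2\rho^2,\ |x-x_*|\le2\rho\}$, Taylor's formula gives

$$P-\bar u=O(\rho^3),\qquad(P-\bar u)_x=O(\rho^2),\qquad\mathcal D(P-\bar u)=O(\rho).$$

Let $\chi_\rho$ be a parabolically rescaled cutoff supported in this set and equal to $1$ on a box of width $\rho$. Put $u_0=\bar u+\chi_\rho(P-\bar u)$. On this set, $\mathcal Du_0=(p_*,p_*)+O(\rho)$. For a small $\rho=\rho_0$, the set is interior to $\mathbf I$, we have $\mathcal Du_0\in\mathcal C$ everywhere, and $\mathcal Du_0=(p_*,p_*)$ on a box $G_0$ of width $\rho_0$. These choices do not involve $\lambda$ or $\eta$.

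*Step 4: iteration.* Define

$$u_{k+1}=u_k+p_*\lambda^k\sum_{E\text{ box of }G_k}\varphi_E,$$

and let $G_{k+1}$ be the union of the rescaled copies of $G$ in these boxes. By induction, $\mathcal Du_k\in\mathcal C$ everywhere and $\mathcal Du_k=p_*\lambda^k(1,1)$ on $G_k$. Set

$$p_k=\partial_x^2u_k,\qquad\sigma^{(k)}=\big(2\,\partial_tu_k/\partial_x^2u_k\big)^{1/2} .$$

The function $\sigma^{(k)}$ is smooth, takes values in $(\sigma_0,\sigma_1)$, and is constant outside a compact subset of the interior of $\mathbf I$. So it belongs to $\Sigma^\infty$. Outside that subset, $p_k=\bar p$. Differentiating twice gives $\partial_tp_k=\frac12\partial_x^2((\sigma^{(k)})^2p_k)$.

To identify $p_k$, let $V$ be the bounded smooth solution of the backward equation for $\sigma^{(k)}$ with terminal value $h\in C_c^\infty$ at time $t$. Integration by parts shows that $\int V(s,x)p_k(s,x)\,dx$ is constant in $s\in(0,t]$. Letting $s\to0$ gives

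$$\int h\,p_k(t,\cdot)=V(0,x_0)=\mathbb E_{0,\sigma^{(k)}}h(X(t)).$$

Thus $p_k=p_{0,\sigma^{(k)}}$.

Property (a) holds by construction. Property (b) follows from the bound $g<K$ in Step 2. Property (c) holds because each $\varphi_E$ is compactly supported in the interior of $E$, so that $\int_E\partial_x^2\varphi_E=0$. □

**Proof of Proposition 4.** Let $y_1=\arctan(K/8)>1$ and $y_2=\arctan(K/4)$. Choose a smooth even function $a$ with values in $[1/K,K]$, equal to $K$ on $[0,y_1]$ and to $1/K$ on $[y_2,\infty)$. Choose a smooth odd nondecreasing function $\vartheta$, equal to $\tan$ on $[0,y_2]$, with $|\vartheta|\le K/2$.

Fix $(t_*,x_*)$ interior to $\mathbf I$. For $t\le t_*-\rho^2$, set

$$y=\frac{x-x_*}{\sqrt{\sigma_0\sigma_1(t_*-t)}},\qquad\sigma^2(t,x)=\sigma_0\sigma_1a(y),\qquad V(t,x)=(t_*-t)^{-K/16}\exp\Big(-\int_0^y\vartheta\Big).$$

For later times, replace $t_*-t$ in the definition of $\sigma$ by a smooth, positive, eventually constant continuation. Then $\sigma\in\Sigma^\infty$. For $t\le t_*-\rho^2$, we compute

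$$\frac{t_*-t}{V}\Big(V_t+\frac{\sigma^2}2V_{xx}\Big)=\frac K{16}-\frac{y\vartheta}2+\frac a2(\vartheta^2-\vartheta').$$

This is nonpositive in each of three regions.

- If $|y|\le y_1$, the last term equals $-K/2$ and $y\vartheta\ge0$.
- If $y_1\le|y|\le y_2$, the last term is negative and $y\vartheta/2\ge K/16$.
- If $|y|\ge y_2$, the expression is at most $K/16-|\vartheta|/2+\vartheta^2/(2K)\le K/16-|\vartheta|/4\le0$.

So $V(t,X(t))$ is a nonnegative supermartingale, and $\mathbb EV(t,X(t))\le t_*^{-K/16}$. On the box $E=[t_*-2\rho^2,t_*-\rho^2]\times[x_*,x_*+\rho]$, we have $V\ge c\rho^{-K/8}$. Markov's inequality and integration in time give the result. □

## 9. Appendix

### 9.1. Scalar diffusions

For bounded Borel coefficients with $\sigma\ge\sigma_0>0$, the one-dimensional martingale problem is well posed (Stroock and Varadhan [24, Exercise 7.3.3]). Its occupation measure is absolutely continuous, by Krylov's estimate [21, Chapter 2]. If coefficients in $\Sigma$ converge locally uniformly, the driftless laws converge weakly [24, Theorem 11.1.4].

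For $\sigma\in\Sigma^\infty$ and $b=0$, the density of $X(t)$ is smooth and positive for $t>0$, has Gaussian decay together with its derivatives, and solves the forward equation. The backward equation with terminal value in $C_c^\infty$ has a bounded smooth solution with bounded derivatives (Friedman [18]).

### 9.2. Degree and area formulas (see Fonseca and Gangbo [17])

Let $\Phi$ be a $C^1$ map from a neighbourhood of a compact rectangle $Q$ to $\mathbb R^2$. Let $\chi\ge0$ be continuous, with compact support disjoint from $\Phi(\partial Q)$. For every compact $F\subset Q$,

$$\int_Q\chi(\Phi)\det D\Phi=\int\chi(y)\deg(\Phi,\operatorname{int}Q,y)\,dy,\qquad\int_F\chi(\Phi)\,|\det D\Phi|\ge\int_{\Phi(F)}\chi .$$

### 9.3. Two inequalities on the unit square

Here $F$ is continuous on $[0,1]^2$, and the norms are taken over this square. If $1/\beta_1+1/\beta_2<2$, then

$$\inf_{P\in\mathcal P}\|F-P\|_\infty\le C\big(\|\partial_t^{\beta_1}F\|_2+\|\partial_x^{\beta_2}F\|_2\big).\tag{12}$$

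Indeed, let $\Pi_1,\Pi_2$ be the orthogonal projections onto polynomials of degree less than $\beta_1$ in $t$ and less than $\beta_2$ in $x$, respectively. Then $\|F-\Pi_1\Pi_2F\|_2\le\|F-\Pi_1F\|_2+\|F-\Pi_2F\|_2$. The one-dimensional Poincaré inequalities bound this by the right side of (12). It remains to apply to $G=F-\Pi_1\Pi_2F$ the anisotropic embedding (Besov *et al.* [5, Section 10])

$$\|G\|_\infty\le C\big(\|G\|_2+\|\partial_t^{\beta_1}G\|_2+\|\partial_x^{\beta_2}G\|_2\big).$$

If a measure $\nu$ on the square gives mass at most $C_0r$ to every disc of radius $r$, then

$$\int\Big(F-\int_{[0,1]^2}F\Big)^2d\nu\le CC_0\|\nabla F\|_2^2 .\tag{13}$$

This follows from the inequality $\int|G|\,d\nu\le CC_0\int_{\mathbb R^2}|\nabla G|$, valid for $G\in C_c^\infty(\mathbb R^2)$, of Meyers and Ziemer [23]. Extend $F-\int F$ by reflection, cut it off, mollify it and take $G$ to be its square. The Cauchy–Schwarz and Poincaré inequalities then give (13) in the limit.
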